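# ON THE DEPENDENCE ON $p$ OF $L_p$-CONVERGENCE RATES FOR $L$-ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Summary

Let $d_{n,p}$ be $n^{-1/2}$ plus the $L_p$-distance between the distribution function of a standardized $L$-estimate and the normal one. Suppose that the parent distribution $F$ is nondegenerate with a finite third moment, and that the weight function is positive and continuous. If $F$ has infinite support, the quantities $d_{n,p}$, $1\le p\le\infty$, agree up to factors $n^{o(1)}$. If $F$ has $m+1\ge3$ support points, then $d_{n,p}=O(d_{n,1}^{(m+2/p)/(m+2)})$, and a Baire generic weight function attains this exponent along a subsequence. For every such $F$ with finite support, some weight function gives the rate $n^{-1/2}$ in $L_1$ but misses it by a power of $n$ in every other $L_p$.

*AMS subject classification:* Primary 60F05; Secondary 62G30, 62E20.

*Key words and phrases:* $L_p$-rates, $L$-estimates, concentration functions, equivalence of metrics.

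## 1. Introduction and a comparison theorem

Let $X_1,\dots,X_n$ be independent with distribution function (d.f.) $F$, quantile function $Q$ and empirical d.f. $F_n$. A weight function $J$ defines $T(F)=\int_0^1Q(u)J(u)\,du$ and the $L$-estimate $T(F_n)$. Let $G_n$ be the d.f. of $S_n=n^{1/2}(T(F_n)-T(F))/\sigma$, with $\sigma$ as in (2.1) below. Write $\Phi$ and $\varphi$ for the standard normal d.f. and density, and put
$$d_{n,p}=\|G_n-\Phi\|_p+n^{-1/2},\qquad 1\le p\le\infty .$$

Ahmad [1] obtained $d_{n,p}=O(n^{-1/2})$ for all $p$ when $J$ has a Hölder continuous derivative, under a trimming or moment condition. Uniform bounds had been given by Helmers [10] for smooth $J$ and by Bjerve [3] for smooth $F$. Chen and Shao [6] proved uniform and non-uniform bounds for Lipschitz $J$. In Ahmad's theorem the rate does not depend on $p$. We ask whether this remains true when smoothness is dropped and the rate itself is unknown.

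For sums of independent identically distributed variables, the $L_p$-errors are asymptotically equivalent apart from terms of order $n^{-1/2}$; see Hall [9] and Heyde and Nakata [11]. For an arbitrary d.f. $G$ one has only
$$\|G-\Phi\|_\infty\le C\|G-\Phi\|_1^{1/2};\tag{1.1}$$
see Gaunt and Li [8]. Better exponents are known for laws with smooth densities (Chae and Walker [5]), and for convolutions whose factors are individually close to normal (Mattner [13]). Neither hypothesis is available here, and we know of no earlier improvement of (1.1) for $L$-estimates without smoothness assumptions.

The answer turns out to depend on the number of support points of $F$, through the exponent
$$\theta(m,p)=\frac{m+2/p}{m+2}.$$
Section 2 proves the comparison inequalities, and Section 3 shows that this exponent is exact. By interpolation, (1.1) gives the exponent $\theta(2,p)$. The improvement comes from the following theorem, which applies to any statistic. Throughout, $\ell(x)=\log(e+1/x)$, and $c,C$ are positive constants that do not depend on $n$.

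**THEOREM 1.1.** *Let $S$ be integrable with d.f. $G$. Let $0<h\le1\le M$, and put $d_p=\|G-\Phi\|_p+h$.*

(i) *Let $m\ge2$. Suppose there are random vectors $A_1,\dots,A_m$, Borel sets $E_j$ and probability measures $\mu_j$ with the following properties.*

* (a) *The law of $A=(A_1,\dots,A_m)$ is at most $M\mu_1\times\dots\times\mu_m$, and $P[A_j\notin E_j\text{ for some }j]\le Mh^2$.*
* (b) *$S=B_0+B_1+\dots+B_m$, and the terms are conditionally independent given $A$.*
* (c) *For $j\ge1$ the conditional law of $B_j$ depends only on $A_j$. When $A_j\in E_j$, it gives mass at most $Mh$ to every interval of length $h$.*

*Then $d_p\le C(m,M)\,d_1^{\theta(m,p)}$ for $1\le p\le\infty$.*

(ii) *If $P[|S|>x]\le Me^{-x^2/M}+Mhx^{-3}$ for $x\ge1$, then $d_1\le C(M)\,d_p\,\ell(d_p)^{(1-1/p)/2}$ for $1\le p\le\infty$.*

**PROOF.** (i) Put $D=G-\Phi$ and $\delta=d_1$. Since $\|D\|_p\le\|D\|_1^{1/p}\|D\|_\infty^{1-1/p}$, it suffices to show $\|D\|_\infty\le C\delta^{m/(m+2)}$. We may assume $\delta\le1$.

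Let $f_j(t\mid a)$ be the characteristic function of $B_j$ given $A_j=a\in E_j$. Let $Y$ be the difference of two independent variables with this law. Then $Y$ also satisfies the concentration bound in (c), so
$$\int(1-h|t|/2)_+|f_j(t\mid a)|^2dt=\frac2h\,E\Big(\frac{\sin(Y/h)}{Y/h}\Big)^2\le C .$$
By Jensen's inequality, $\rho_j(t)=\int_{E_j}|f_j(t\mid a)|\,\mu_j(da)$ satisfies $\int_{|t|\le1/h}\rho_j^2\le C$.

Let $f$ be the characteristic function of $S$, and put $\rho(t)=M\prod_j\rho_j(t)+e^{-t^2/2}$. By (a)–(c),
$$|f(t)-e^{-t^2/2}|\le\min\{\delta|t|,\ \rho(t)+Mh^2\}.\tag{1.2}$$
Since $2/m\le1$, the arithmetic–geometric mean inequality gives
$$\int_{|t|\le1/h}\rho(t)^{2/m}dt\le C.\tag{1.3}$$
For $|t|\ge t_0\ge1$ we have $\min\{\delta,\rho(t)/|t|\}\le\delta^{1-2/m}(\rho(t)/t_0)^{2/m}$. Esseen's smoothing inequality now yields
$$\|D\|_\infty\le\int_{|t|\le1/h}\frac{|f(t)-e^{-t^2/2}|}{|t|}dt+Ch\le2\delta t_0+C\delta^{1-2/m}t_0^{-2/m}+Ch .$$
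Take $t_0=\delta^{-2/(m+2)}$ and recall that $h\le\delta$.

(ii) For $x\ge1$, Hölder's inequality on $[-x,x]$ and the tail bound give
$$\|D\|_1\le(2x)^{1-1/p}\|D\|_p+Ce^{-cx^2}+Ch .$$
Take $x$ to be a large multiple of $\ell(d_p)^{1/2}$. ∎

*Remark 1.1.* Estimate (1.3) limits the measure of the set where $f$ is large, without saying where that set lies. For $m>2$ such an estimate need not survive mixing, which is why (a) asks for domination by a product measure.

## 2. Application to $L$-estimates with bounded weights

In this section $J$ is bounded and measurable, $E|X_1|^3<\infty$, and
$$\sigma^2=\iint J(F(x))J(F(y))\,[F(\min(x,y))-F(x)F(y)]\,dx\,dy>0.\tag{2.1}$$
Put $K(u)=\int_0^uJ$ and $c_{ni}=K(i/n)-K((i-1)/n)$. Writing $X_i=Q(U_i)$ with independent uniform $U_i$, we have the standard representations
$$T(F_n)=\sum_{i=1}^nc_{ni}Q(U_{(i)}),\qquad T(F_n)-T(F)=-\int[K(F_n(x))-K(F(x))]\,dx.\tag{2.2}$$

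Call $u\in(0,1)$ *active* if $Q(u+\varepsilon)>Q(u-\varepsilon)$ for all small $\varepsilon>0$, and one of $J$ and $-J$ has a positive lower bound near $u$. We use two conditions.

**CONDITION A($m$):** There are at least $m$ active points.

**CONDITION B:** On some interval $[v,w]$, $0<v<w<1$, one of $J$ and $-J$ has a positive lower bound, and the difference quotients of $Q$ lie between two positive constants.

If $J$ is positive and continuous, Condition A($m$) says exactly that $F$ has at least $m+1$ support points. The requirement on $Q$ in Condition B holds when $F$ has a density bounded above and away from zero on the corresponding range.

**THEOREM 2.1.** *Under the assumptions of this section, the following hold for $1\le p\le\infty$.*

(i) $d_{n,1}\le C\,d_{n,p}\,\ell(d_{n,p})^{(1-1/p)/2}$.

(ii) *Under Condition* A($m$), *$m\ge2$, we have $d_{n,p}\le C\,d_{n,1}^{\theta(m,p)}$.*

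(iii) *If there are infinitely many active points, then $d_{n,p}\le C_\varepsilon d_{n,1}^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$, and $d_{n,p}/d_{n,1}=n^{o(1)}$.*

(iv) *Under Condition* B, *$d_{n,p}\le C\,d_{n,1}\,\ell(d_{n,1})^{3(1-1/p)/2}$.*

**PROOF.** We may assume that $n$ is large. Take $h=n^{-1/2}$.

(i) The functions $\xi_i=I(X_i\le\cdot)-F$ are independent centered random elements of $L_1(\mathbb R)$. They satisfy
$$\|\xi_i\|_1\le|X_i|+E|X_1|,\qquad E\Big\|\sum\xi_i\Big\|_1\le n^{1/2}\int\{F(1-F)\}^{1/2}\le Cn^{1/2}.$$
The Fuk–Nagaev inequality of Einmahl and Li [7], valid in any separable Banach space, gives for $y>0$
$$P\Big[\Big\|\sum\xi_i\Big\|_1\ge2E\Big\|\sum\xi_i\Big\|_1+y\Big]\le\exp\Big(-\frac{y^2}{3nE\|\xi_1\|_1^2}\Big)+\frac{CnE\|\xi_1\|_1^3}{y^3}.$$
By (2.2), $|S_n|\le Cn^{-1/2}\|\sum\xi_i\|_1$. Hence Theorem 1.1 (ii) applies.

(ii) Let $u_1<\dots<u_m$ be active. Choose $\varepsilon>0$ so that the intervals $[u_j-4\varepsilon,u_j+4\varepsilon]$ are disjoint subsets of $(0,1)$, on each of which $J$ or $-J$ has a positive lower bound. Put
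$$k_j=\lfloor n(u_j-3\varepsilon)\rfloor,\qquad l_j=\lfloor n(u_j+3\varepsilon)\rfloor,\qquad A_j=(U_{(k_j)},U_{(l_j)}),$$
$$E_j=(0,u_j-2\varepsilon]\times[u_j+2\varepsilon,1),\qquad B_j=\frac{n^{1/2}}\sigma\sum_{k_j<i<l_j}c_{ni}Q(U_{(i)}),$$
and $B_0=S_n-\sum_{j\ge1}B_j$. Given $A$, the order statistics in the gaps cut out by the selected ones form independent ordered uniform samples. This gives (b) and the first part of (c). Also $P[A_j\notin E_j]\le Ce^{-cn}$.

To complete (a), let $\nu_0,\dots,\nu_{2m}$ be the numbers of unselected ranks in the successive gaps. Each is at least $cn$, and their sum is $\nu=n-2m$. At a point $a_1<\dots<a_{2m}$ with spacings $q_0,\dots,q_{2m}$, the density of $A$ is
$$n!\prod_i\frac{q_i^{\nu_i}}{\nu_i!}\le Cn^m\exp\Big(-\sum_i\nu_i\log\frac{\nu_i}{\nu q_i}\Big)\le C\prod_{i=1}^{2m}n^{1/2}e^{-cn(a_i-b_i)^2},$$
where $b_i=(\nu_0+\dots+\nu_{i-1})/\nu$. The first inequality is Stirling's formula and the second is Pinsker's inequality. So the $\mu_j$ may be taken to be bivariate normal.

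To complete (c), we use Theorem 3.1 of Aizenman, Germinet, Klein and Warzel [2], a Littlewood–Offord inequality proved by Sperner's lemma, in the following form. Suppose each of $N$ independent variables is $\le x_-$ with probability at least $\varepsilon$, and is $>x_+$ with probability at least $\varepsilon$, where $x_-<x_+$. Suppose a function of them increases by more than $b$ whenever one argument increases by at least $x_+-x_-$. Then its value lies in any given interval of length $b$ with probability at most $C(\varepsilon N)^{-1/2}$.

Given $A_j\in E_j$, the block $B_j$ is a function of $l_j-k_j-1\ge cn$ independent observations. Take $x_-=Q(u_j-\varepsilon)$, and take $x_+$ midway between $x_-$ and $Q(u_j+\varepsilon)$. Raising one observation by $y$ lowers no order statistic and raises their sum by $y$. It therefore raises $\pm B_j$ by at least $cyn^{-1/2}$, the sign being that of $J$ near $u_j$. Thus intervals of length $cn^{-1/2}$ have conditional probability at most $Cn^{-1/2}$. This proves (c), and Theorem 1.1 (i) applies.

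(iii) By (i) with $p=\infty$, the sequence $d_{n,1}$ is bounded. Use (ii) with $m$ arbitrarily large, together with (i) and the bounds $d_{n,p}\ge n^{-1/2}$.

(iv) We first show that the characteristic function $f_n$ of $S_n$ satisfies
$$|f_n(t)|\le C\exp(-c|t|^{2/3}),\qquad1\le|t|\le n^{1/2}.\tag{2.3}$$
Assume $J\ge c$ on $[v,w]$, the other case being symmetric. For a constant $\beta\ge1$ to be chosen, put
$$r=\lceil\beta|t|^{2/3}\rceil,\qquad\nu=\lfloor n(w-v)/(2r)\rfloor,\qquad k=\lfloor n(3v+w)/4\rfloor,$$
and condition on $U_{(k+j\nu)}$, $0\le j\le r$. Since $r\le2\beta n^{1/3}$, binomial tail bounds show that, outside an event of probability $O(\exp(-n^{1/2}))$, these points lie in $[v,w]$ and their successive differences lie in $[\nu/(2n),2\nu/n]$.

In that case each of the $r$ intervening blocks $B$ of $S_n$ is a function of $\nu-1$ independent uniform variables on $(0,1)$. Its difference quotients in each variable lie between $c/(rn^{1/2})$ and $C/(rn^{1/2})$, with constants independent of $\beta$. Projection on the individual variables gives $\operatorname{Var}B\ge cr^{-3}$. The bounded differences inequality gives $E|B-EB|^3\le Cr^{-9/2}$. Hence, conditionally,
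$$|Ee^{itB}|^2\le1-cx^2+Cx^3,\qquad x=|t|r^{-3/2}\in[(2\beta)^{-3/2},\beta^{-3/2}].$$
For a large fixed $\beta$ the right side is at most a constant less than one. Multiplying over the blocks proves (2.3).

Esseen's inequality now gives, for $t_0\ge1$,
$$d_{n,\infty}\le Ct_0d_{n,1}+C\exp(-ct_0^{2/3}).$$
Take $t_0$ to be a large multiple of $\ell(d_{n,1})^{3/2}$, and interpolate between $L_1$ and $L_\infty$. ∎

*Remark 2.1.* Let $R_n=T(F_n)-T(F)+\int(F_n-F)J(F)\,dx$ be the remainder after the linear term. The $L_1$ Berry–Esseen theorem and the inequality in the appendix of [1] give $d_{n,1}\le C(n^{-1/2}+n^{1/2}E|R_n|)$. With infinitely many active points it follows that
$$\|G_n-\Phi\|_\infty\le C_\varepsilon\big(n^{-1/2}+n^{1/2}E|R_n|\big)^{1-\varepsilon}.$$
So the first moment of the remainder controls the uniform error with exponent arbitrarily near $1$, where (1.1) gives $1/2$.

*Remark 2.2.* Ahmad [1] also considers the series $\sum n^{-1+\delta/2}\|G_n-\Phi\|_p$. In case (iii), convergence for one $p$ and some $\delta\in(0,1)$ implies convergence for every $p$ and every smaller $\delta$.

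## 3. Sharpness for finitely supported distributions

Let $\mathcal J$ be the set of strictly positive continuous functions on $[0,1]$, with the uniform metric. It is a Baire space.

**THEOREM 3.1.** *Let $F$ be any d.f. with exactly $m+1$ support points, $1\le m<\infty$, and put $\bar m=\max(m,2)$.*

(i) *For all $J$ in a dense $G_\delta$ subset of $\mathcal J$,*
$$\liminf_{n\to\infty}\frac{\log d_{n,p}}{\log d_{n,1}}=\theta(\bar m,p)\qquad\text{for all }1\le p\le\infty .$$

(ii) *There is $J\in\mathcal J$ such that $\|G_n-\Phi\|_1=O(n^{-1/2})$ for all $n$, while along a subsequence*
$$\|G_n-\Phi\|_p\ge n^{-1/2+(1-1/p)/(2\bar m)-o(1)}\qquad\text{for each }1<p\le\infty .$$

Together with Theorem 2.1 (iii), part (ii) answers the question of Section 1.

**COROLLARY 3.1.** *Let $F$ be nondegenerate with a finite third moment, and let $1<p\le\infty$. Then $d_{n,p}/d_{n,1}=n^{o(1)}$ for every $J\in\mathcal J$ if and only if the support of $F$ is infinite.*

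The theorem reduces to a Gaussian problem. Let $Z$ be a centered normal vector in $\mathbb R^m$ whose covariance matrix is nonsingular and has positive entries summing to $1$. Then $W=\sum Z_j$ is standard normal. For functions $\eta=(\eta_1,\dots,\eta_m)$ on the line, put
$$D[\eta](x)=P\Big[W+\sum_j\eta_j(Z_j)\le x\Big]-\Phi(x),\qquad\eta^{[s]}(z)=s^{-1}\eta(sz).$$
The following lemma is proved in the appendix.

**LEMMA 3.1.** *Fix $0<\gamma<1/4$. In each of the following cases there are smooth functions $\eta=\eta_N$, with $\max_j\|\eta_j'\|_\infty\to0$ as $N\to\infty$, that have the stated properties for all large integers $N$.*

(a) *The $\eta_j$ are supported in $[1,2]$, and*
$$\|D[\eta^{[s]}]\|_1\le sN^{-\bar m}\quad(s>0),\qquad\|D[\eta]\|_p\ge N^{-\bar m+1-1/p-2\gamma}\quad(1\le p\le\infty).$$

(b) *The $\eta_j$ have compact support in $\mathbb R\setminus\{0\}$, and*
$$\|D[\eta]\|_1\le N^{-(\bar m+2)/2+\gamma},\qquad\|D[\eta]\|_2\ge N^{-(\bar m+1)/2-2\gamma}.$$

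**PROOF OF THEOREM 3.1.** Let $x_0<\dots<x_m$ be the support points, and put $u_j=F(x_{j-1})$. Let $J_0\in\mathcal J$ be constant near each $u_j$; such functions are dense in $\mathcal J$. With $\sigma$ computed from $J_0$, put
$$\beta_j=(x_j-x_{j-1})J_0(u_j)/\sigma,\qquad Z_{nj}=\beta_jn^{1/2}(u_j-F_n(x_{j-1})).$$
The covariance matrix of $Z_n=(Z_{nj})_j$ does not depend on $n$ and has the properties required above. Let $Z$ have this covariance.

Let $\psi_j$ be $C^1$ functions supported in a fixed small neighborhood of $0$, with $\psi_j(0)=\psi_j'(0)=0$ and $|\psi_j'|\le1/2$. Define
$$J(u)=J_0(u)\Big\{1+\sum_j\psi_j'(\beta_j(u_j-u))\Big\}.\tag{3.1}$$
Then $J\in\mathcal J$, and $\sigma$ is unchanged. By (2.2),
$$S_n=\sum_j\big\{Z_{nj}+\psi_j^{[1/\sqrt n]}(Z_{nj})\big\}$$
outside an event of probability $O(e^{-cn})$, on which both sides are $O(n^{1/2})$.

By Theorem 1 of Bonis [4], for each $r\ge2$ a normalized sum of bounded independent identically distributed vectors can be coupled with its normal limit within $C_rn^{-1/2}$ in $r$-th mean. Thus for each $r$ there is a coupling in which
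$$\Big(E\Big|S_n-W-\sum_j\eta_j(Z_j)\Big|^r\Big)^{1/r}\le C_rn^{-1/2}\tag{3.2}$$
holds with $\eta=\psi^{[1/\sqrt n]}$, uniformly in $\psi$.

If $|\eta_1'|\le1/2$, conditioning on $Z_2,\dots,Z_m$ shows that $W+\sum\eta_j(Z_j)$ has a density bounded by $C$. Then (3.2) bounds the uniform distance between the two d.f.'s by $C\varepsilon+(C_rn^{-1/2}/\varepsilon)^r$ for every $\varepsilon>0$. So whenever such an $\eta$ satisfies (3.2) for all $r$,
$$\|G_n-\Phi-D[\eta]\|_1\le Cn^{-1/2},\qquad\|G_n-\Phi-D[\eta]\|_p\le n^{-1/2+o(1)}.\tag{3.3}$$

(i) Write $\theta_p=\theta(\bar m,p)$ and $\kappa_{n,p}=\log d_{n,p}/\log d_{n,1}$. For every $J\in\mathcal J$, the delta method and Theorem 2.1 (i) give $d_{n,1}\to0$. Theorem 2.1 (ii), or (1.1) when $m=1$, then gives
$$\liminf_n\kappa_{n,p}\ge\theta_p.\tag{3.4}$$

Let $\mathcal O_k$ be the set of $J\in\mathcal J$ such that $d_{n,2}>d_{n,1}^{\theta_2+1/k}$ for some $n\ge k$. For fixed $n$, the map $J\mapsto G_n-\Phi$ is continuous into $L_1$, and hence into $L_2$. So $\mathcal O_k$ is open.

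To see that it is dense, start from $J_0$ and take $\eta$ from Lemma 3.1 (b). Choose $\gamma$ small and $N$ large, so that $\max_j\|\eta_j'\|_\infty$ is as small as we please and
$$\|D[\eta]\|_2>\|D[\eta]\|_1^{\theta_2+1/k}.$$
Use $\psi=\eta^{[\sqrt n]}$ in (3.1). The resulting $J$ is close to $J_0$, and by (3.3) it belongs to $\mathcal O_k$ once $n$ is large.

For $J\in\bigcap_k\mathcal O_k$ there is thus a subsequence along which $\kappa_{n,2}\to\theta_2$. By Hölder's inequality $\kappa_{n,p}$ is concave in $1/p$ for large $n$, whereas $\theta_p$ is affine in $1/p$. If $p>2$, write $1/2$ as a convex combination of $1/p$ and $1$. If $p<2$, write it as one of $1/p$ and $0$. In both cases (3.4) forces $\kappa_{n,p}\to\theta_p$ along the same subsequence.

(ii) Let $J_0=1$ and $\gamma_k\to0$. Take $\eta_{(k)}$ from Lemma 3.1 (a) with $\gamma=\gamma_k$ and $N=N_k$, and put $n_k=N_k^{2\bar m}$. Choose $N_k$ so large that the first derivatives of $\eta_{(k)}$ are bounded by $2^{-k-1}$, that $n_{k+1}\ge n_k^4$, and that $\psi=\sum_k\eta_{(k)}^{[\sqrt{n_k}]}$ has small enough support for (3.1).

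At sample size $n$, the $k$-th term of $\psi^{[1/\sqrt n]}$ is $\eta_{(k)}^{[s]}$ with $s=(n_k/n)^{1/2}$. Evaluated at $Z_j$, its norm in $r$-th mean is at most
$$s^{-1}P[1\le sZ_j\le2]^{1/r}\le C_r\min(s^2,s^{-1}).$$
The terms with $n_k\notin(n^{1/2},n^2)$ therefore contribute $O(n^{-1/2})$ in total, and (3.2) remains true after they are discarded. At most one term is left. For that term $\|D[\eta_{(k)}^{[s]}]\|_1\le sn_k^{-1/2}=n^{-1/2}$, so (3.3) gives the $L_1$ bound for all $n$.

For $n=n_k$ the remaining term has $s=1$, and
$$\|D[\eta_{(k)}]\|_p\ge n_k^{-1/2+(1-1/p-2\gamma_k)/(2\bar m)}.$$
The second bound in (3.3) completes the proof. ∎

*Remark 3.1.* Infinite support alone does not give a bound $d_{n,2}\le Cd_{n,1}\ell(d_{n,1})^C$. To see this, build step functions $Q_k$ and weights $J_k\in\mathcal J$ in stages. At stage $k$, add a small new jump to $Q_{k-1}$. Then use Theorem 3.1 (i) to find $J_k$ near $J_{k-1}$ and $n_k\ge k$ with
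$$d_{n_k,2}>k\,d_{n_k,1}\,\ell(d_{n_k,1})^k .$$
Both sides are continuous in $J$ for the uniform norm and in $Q$ for the variation norm. If the successive changes are small enough, all these inequalities hold in the limit. The limiting $F$ has bounded infinite support, and the limiting $J$ lies in $\mathcal J$.

*Remark 3.2.* Two points are not settled. First, suppose that $F$ has $m+1$ support points, $J\in\mathcal J$, and $d_{n,1}=O(n^{-1/2})$ for all $n$. Our results place the largest possible loss in the exponent of $n$, on passing to $L_p$, between $(1-1/p)/(2\bar m)$ and $(1-1/p)/(\bar m+2)$. For $p>1$ these agree only when $m\le2$. Second, we do not claim that the powers of $\ell$ in Theorem 2.1 are optimal.

## Appendix

**PROOF OF LEMMA 3.1.** Constants here may depend on $\gamma$ and the law of $Z$, but not on $N$ or $s$. Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$.

**The case $m=1$.** Let $\xi(y)=\chi(N(y-1))/(N\log N)$, and define $\eta$ by $\mathrm{id}+\eta=(\mathrm{id}+\xi)^{-1}$. Then $D[\eta^{[s]}](x)=\Phi(x+\xi(sx)/s)-\Phi(x)$. Hence
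$$\|D[\eta^{[s]}]\|_1\le s^{-2}\varphi(1/s)\|\xi\|_1\le\frac{Cs}{N^2\log N},\qquad\|D[\eta]\|_p\ge\varphi(2)\|\xi\|_p\ge\frac{cN^{-1-1/p}}{\log N}.$$
This proves both (a) and (b).

**Preliminaries for $m\ge2$.** The idea is to use oscillations whose Fourier coefficients have random signs, arranged so that the signs cancel when all $m$ coordinates are added. For an integer $k_0\in[N,N^m]$, put
$$\omega=N^\gamma,\qquad\lambda=k_0\omega,\qquad a=N^{-1/2}/\log N,\qquad\Lambda=\{k_0,\dots,k_0+N-1\},$$
$$P_j(y)=-a\sum_{k\in\Lambda}\varepsilon_{jk}\frac{\cos k\omega y}{(k\omega)^2},\qquad H(y)=\sum_{k\in\Lambda}\frac{\sin k\omega y}{k\omega}.$$
Take independent random signs $\varepsilon_{jk}$ for $j<m$, and define $\varepsilon_{mk}$ by $\prod_j\varepsilon_{jk}=1$. Each of the $m$ rows then consists of independent signs.

By the Salem–Zygmund inequality ([12], Chapter 6), a trigonometric polynomial of degree at most $d$ with coefficients $\pm b_k$ has supremum at most $C(\log d\sum b_k^2)^{1/2}$, with probability tending to one as $d\to\infty$. So the signs can be fixed in such a way that
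$$\|P_j^{(r)}\|_\infty=o(\lambda^{r-2}),\qquad r=0,1,2,\quad1\le j\le m.\tag{A.1}$$

Let $\langle\cdot\rangle$ denote the mean over a period $2\pi/\omega$, and put $\Omega=\{y:\operatorname{dist}(\omega y,2\pi\mathbb Z)\le1/N\}$. Then
$$\langle|H|\rangle\le C\lambda^{-1}\log N,\qquad\langle H^2\rangle\ge cN\lambda^{-2},\qquad\langle|H|I_\Omega\rangle\ge c\lambda^{-1}.\tag{A.2}$$
The first bound follows by summation by parts, and the second from Parseval's identity. For the third, multiply $H$ by $\sin k_0\omega y$ and use
$$\int_{-1/N}^{1/N}\sin ku\,\sin k_0u\,du\ge(\sin1-\tfrac12)/N,\qquad k\in\Lambda .$$

**Proof of (a).** Take $k_0=\lceil N^{m/2}\rceil$, $\Xi_j=\chi P_j$ and $\xi_j=\Xi_j'$. Define $\eta_j$ by $\mathrm{id}+\eta_j=(\mathrm{id}+\xi_j)^{-1}$. The $\Xi_j$ also satisfy (A.1), so $\eta_j$ is supported in $[1,2]$ and $\|\eta_j'\|_\infty\to0$.

Let $g$ be the density of $sZ$, and write $\bar y=\sum y_j$. The vector with coordinates $sZ_j+\eta_j(sZ_j)$ has density $g(y+\xi(y))\prod_j(1+\xi_j'(y_j))$, where $\xi(y)=(\xi_j(y_j))_j$. Put $\Delta(x)=D[\eta^{[s]}](x/s)$. For smooth $f$ with $f(0)=0$ and $|f'|\le1$,
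$$-\int f'\Delta=\int f(\bar y)\Big\{g(y+\xi(y))\prod_j(1+\xi_j')-g(y)\Big\}dy.\tag{A.3}$$
The integrand vanishes unless $|y|\ge1$, where $|\cdot|$ is the maximum norm. For each multi-index $\alpha$,
$$\int_{|y|\ge1}(1+|y|)\sup_{|v|\le1/2}|\partial^\alpha g(y+v)|\,dy\le C_\alpha s^2,\qquad s>0.$$
Indeed, the integral is $O(s)$ for $s\ge1$ and tends to zero faster than any power of $s$ as $s\to0$. Call a term *negligible* if it is $O(s^2\lambda^{-2})$ uniformly in $f$. We simplify (A.3) in four steps.

1. Replacing $g(y+\xi(y))$ by $g+\sum_i\xi_i\partial_ig$ causes a negligible error. The term containing $\partial_ig$ has the factor $\xi_i(1+\xi_i')=(\Xi_i+\xi_i^2/2)'$. One integration by parts in $y_i$ shows that it is negligible too.

2. Expand $g\{\prod_j(1+\xi_j')-1\}$. Consider a term that contains $\xi_i'=\Xi_i''$ but not $\xi_l'$. The operator $\partial_i-\partial_l$ annihilates $f(\bar y)$ and all the other factors $\xi_j'$. Two integrations by parts in this direction show that the term is negligible. Only $\int f(\bar y)g\prod_j\xi_j'$ remains.

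3. Integrate this by parts in $y_1$. The term containing $\partial_1g$ is negligible after one more integration by parts. In the other term use $\xi_1=\chi P_1'+O(\lambda^{-2})$ and $\xi_j'=\chi P_j''+O(\lambda^{-1})$. With $g^*=g\prod_j\chi(y_j)$, we obtain
$$\int f'\Delta=\int f'(\bar y)\,g^*(y)\,P_1'(y_1)\prod_{j\ge2}P_j''(y_j)\,dy+O(s^2\lambda^{-2}).$$

4. Expand the product into $(2N)^m$ exponentials $\exp(i\omega\sum k_jy_j)$. If $k_j\ne k_l$ for some $j,l$, repeated integration by parts along $\partial_j-\partial_l$ bounds the term by $C_Rs^2\omega^{-R}$ for every $R$. These terms are negligible in total. Since $\prod_j\varepsilon_{jk}=1$, the exponentials with $k_1=\dots=k_m$ add up to $2(a/2)^mH(\bar y)$.

Let $w$ be the density of the image of $g^*(y)dy$ under $y\mapsto\bar y$. Taking the supremum over $f$ gives
$$\|\Delta-2(a/2)^mwH\|_1\le Cs^2\lambda^{-2}.\tag{A.4}$$
The function $w$ is supported in $[m,2m]$ and is at most $Cs^2$. By (A.2), for large $N$,
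$$s\|D[\eta^{[s]}]\|_1=\|\Delta\|_1\le Cs^2(a^m\lambda^{-1}\log N+\lambda^{-2})\le s^2N^{-m}.$$

For $s=1$, $w$ is a fixed nonzero continuous function. So (A.2) and (A.4) give
$$\int_{\Omega\cap[m,2m]}|\Delta|\ge ca^m\lambda^{-1}-C\lambda^{-2}\ge cN^{-m-\gamma}(\log N)^{-m}.$$
The set $\Omega\cap[m,2m]$ has measure at most $C/N$, and Hölder's inequality completes the proof of (a).

**Proof of (b).** The error of order $\lambda^{-2}$ allowed in (A.4) is now too large. We remove it by a correction of Cornish–Fisher type.

Take $k_0=N$, and define $\zeta_j$ by $\mathrm{id}+\zeta_j=(\mathrm{id}+P_j')^{-1}$. Then $\zeta_j$ is odd with period $2\pi/\omega$, and $\|\zeta_j\|_\infty=o(1/(N\omega))$, $\|\zeta_j'\|_\infty=o(1)$. Let $V=N\sum_j\zeta_j(V_j)$, where the $V_j$ are uniform over a period and independent of each other and of $Z$. Then $V$ is symmetric, and $|V|\le1$ for large $N$.

*Step 1: the correction.* We construct a smooth odd function $b$, with $\|b^{(r)}\|_\infty\le N^{-1+o(1)}$ for each $r\ge0$, such that
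$$E\exp\{it(W+b(Z_1)+V/N)\}=e^{-t^2/2}+O(N^{-2m}),\qquad|t|\le\omega.\tag{A.5}$$
For odd real polynomials $b_r$, consider
$$\Gamma(\varepsilon,t)=E\exp\Big\{it\Big(W+\varepsilon V+\sum_{r=1}^{4m}\varepsilon^rb_r(Z_1)\Big)\Big\}.$$
Every polynomial $q$ satisfies $E[q(Z_1)e^{itW}]=e^{-t^2/2}Eq(Z_1+i\varrho t)$, where $\varrho=\operatorname{Cov}(Z_1,W)>0$. For $1\le r\le4m$, the Taylor coefficient of $\varepsilon^r$ in $\Gamma$ therefore has the form
$$ite^{-t^2/2}\{Eb_r(Z_1+i\varrho t)+q_r(it)\}.$$
Here $q_r$ is a real polynomial determined by $b_1,\dots,b_{r-1}$ and the moments of $V$. It is odd, because $\Gamma$ is even in $t$.

The map $q\mapsto Eq(Z_1+\varrho\,\cdot)$ is a degree-preserving linear bijection of the odd real polynomials. So the $b_r$ can be chosen successively to make all these coefficients vanish. Since $|V|\le1$, their degrees and coefficients are bounded independently of $N$. Taylor's theorem then gives
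$$|\Gamma(\varepsilon,t)-e^{-t^2/2}|\le C\{\varepsilon(1+|t|)\}^{4m+1},\qquad0\le\varepsilon\le1 .$$
Let $\chi_0$ be smooth, even, compactly supported, and equal to $1$ on $[-1,1]$. Since $P[|Z_1|>\log N]$ is smaller than any power of $1/N$, the function $b(z)=\chi_0(z/\log N)\sum_rN^{-r}b_r(z)$ has the required properties.

*Step 2: the characteristic function.* Let $Z^*=(Z_1+b(Z_1),Z_2,\dots,Z_m)$, with characteristic function $\hat g$. Each derivative of the density of $Z^*$ is bounded in $L_1$ uniformly for large $N$. Hence $|\hat g(v)|\le C_R(1+|v|)^{-R}$ for every $R$.

Define $\eta_j$ by $Z_j+\eta_j(Z_j)=Z_j^*+\zeta_j(Z_j^*)$. These functions are smooth and odd, and they tend to zero uniformly together with their first derivatives. Expanding $e^{it\zeta_j}$ in its Fourier series, the characteristic function of $W+\sum\eta_j(Z_j)$ is
$$f(t)=\sum_{k_1,\dots,k_m}\hat g(t-k_1\omega,\dots,t-k_m\omega)\prod_jc_j(k_j,t),\qquad c_j(k,t)=\langle e^{it\zeta_j(x)+ik\omega x}\rangle .$$
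Write $t=k\omega+\tau$ with $k$ an integer and $|\tau|\le\omega/2$. Since $|c_j|\le1$, all terms other than $k_1=\dots=k_m=k$ add up to $O(N^{-2m})$, uniformly in $t$.

If $k=0$, the remaining term is the left side of (A.5). If $k\ne0$, use $e^{i\tau\zeta_j}=1+O(1/N)$ and substitute $y=x+\zeta_j(x)$ to get
$$c_j(k,t)=\langle e^{ik\omega y}(1+P_j''(y))\rangle+O(1/N).$$
The mean on the right is $a\varepsilon_{j|k|}/2$ when $|k|\in\Lambda$, and zero otherwise. Also $\hat g(\tau,\dots,\tau)=e^{-\tau^2/2}+O(N^{-1/2})$. Therefore
$$f(t)-e^{-t^2/2}=\begin{cases}O(N^{-2m}),&k=0,\\(a/2)^me^{-\tau^2/2}+O(N^{-(m+1)/2}),&|k|\in\Lambda,\\O(N^{-m}),&\text{otherwise.}\end{cases}\tag{A.6}$$

*Step 3: the norms.* Let $D=D[\eta]$ and $D_0=2(a/2)^m\varphi H$. Their Fourier transforms are
$$\frac it\{f(t)-e^{-t^2/2}\}\qquad\text{and}\qquad(a/2)^m\sum_{|l|\in\Lambda}\frac i{l\omega}e^{-(t-l\omega)^2/2}.$$
In the three ranges of (A.6), these differ by at most
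$$C\min(1,N^{-2m}/|t|),\qquad CN^{-(m+1)/2}/|t|,\qquad CN^{-m}/|t|,$$
respectively; the first bound also uses $\|D\|_1\le C$. In the second range $|t|\ge N$. Since $m\ge2$, Plancherel's identity gives
$$\|D-D_0\|_2\le CN^{-(m+2)/2}.$$
By (A.2),
$$\|D_0\|_1\le CN^{-(m+2)/2},\qquad\|D_0\|_2\ge cN^{-(m+1)/2-\gamma}(\log N)^{-m}.$$
Because the $\eta_j$ are uniformly bounded, $\int_{|x|>\log N}|D|$ is smaller than any power of $1/N$. The Cauchy–Schwarz inequality on $[-\log N,\log N]$ then gives $\|D\|_1\le CN^{-(m+2)/2}(\log N)^{1/2}$. So both inequalities in (b) hold strictly for large $N$.

Finally, replace $\eta_j(z)$ by $\eta_j(z)\chi_0(\varepsilon z)\{1-\chi_0(z/\varepsilon)\}$, which has compact support in $\mathbb R\setminus\{0\}$. Since $\eta_j(0)=0$, this increases $\|\eta_j'\|_\infty$ by at most a constant factor. As $\varepsilon\to0$, the new $D[\eta]$ converges to the old one in $L_1$, and hence in $L_2$. A small enough $\varepsilon$ gives (b). ∎
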